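# The Pareto frontier of a weakly communicating controlled Markov set-chain over long horizons

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a controlled Markov set-chain the reward of a policy is an interval whose two end-points compete. For finite weakly communicating models, we determine the Pareto frontier of the $T$-horizon reward intervals over all randomized history-dependent policies, up to bounded terms. One exponent $\theta\in(0,\infty]$ governs the answer. It comes from a family of optimality equations joining the worst-case equation to the best-case one.

If $\theta=\infty$, one policy is optimal at both end-points up to a constant. If $\theta<\infty$, conceding $K$ at the left end-point leaves a loss of order $Te^{-\theta K}$ at the right, up to an additive constant. The least distance to the ideal interval is then $(\log T-\log\log T)/\theta+O(1)$. The same holds for discounted rewards.

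For policies that do not know the horizon, the optimal distance is $(\log T)/\theta+O(1)$ under irreducibility. Without irreducibility, a further term of order $\sqrt{\log T}$ suffices and is sometimes necessary. Two numerical examples are given.

*Keywords:* controlled Markov set-chains, average reward, Pareto frontier, relative entropy, robust Markov decision processes.

## 1 Introduction and notations

Controlled Markov set-chains were introduced by Kurano et al. [8], building on Hartfiel's set-chains [5]. The transition probabilities may fluctuate inside given intervals, and reward intervals are ordered by both end-points. The average criterion was studied under a scrambling condition in [7], and for periodic policies in [6].

Our starting point is the paper of Song, Hosaka and Kurano [14]. Under irreducibility, they describe the $T$-horizon interval of a stationary policy up to bounded terms. They also obtain a policy that is Pareto optimal among stationary ones, by optimizing the left end-point first and the right end-point second. This leaves open how much of the best case must really be given up to protect the worst case.

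Later work treats mainly one end-point at a time, or the two lexicographically (cf. [3, 15, 17]). Scheftelowitsch et al. [13] compute Pareto optimal stationary policies under discounting. Xu and Mannor [18] show that efficient trade-offs between nominal and worst-case rewards can require non-Markov policies. Wang and Si [16] use a sequential test to keep the worst-case loss bounded against a fixed unknown law. To our knowledge, the long-horizon frontier over all policies has not been determined at the precision that [14] reaches for a single stationary policy. We determine it for weakly communicating models in Theorems 5.1 and 5.2.

Several ideas are borrowed. The change of measure comes from adaptive control [9, 4], in the data-processing form of [2], where a $\log\log T$ correction also appears. Entropy penalties are standard in risk-sensitive control (cf. [11]). A ratio of entropy to loss occurs as a ruin exponent for bandits in [12]. Risking only accumulated gains is the principle of safe opponent exploitation [1] (see also [10]). Our policies use a Wald-type likelihood ratio test and a Lundberg-type ruin estimate.

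Let $S$ and $A$ be finite sets of states and actions, and let $r(i,a)$ be the reward. Let
$$\mathcal Q(i,a)=\langle \underline q(\cdot|i,a),\overline q(\cdot|i,a)\rangle\neq\emptyset$$
be the polytope of probability row vectors between the given bounds. Let $F$ be the set of maps $f:S\to A$. For $f\in F$, let $r(f)$ be the vector with entries $r(i,f(i))$, and let $\mathcal Q(f)$ be the set of matrices $Q$ with rows $Q_i\in\mathcal Q(i,f(i))$.

A *policy* $\pi$ chooses $a_t$, possibly at random, from the history $(i_1,a_1,\dots,i_t)$. A *scenario* $\sigma$ assigns to each $(i_1,a_1,\dots,i_t,a_t)$ a distribution in $\mathcal Q(i_t,a_t)$ for $i_{t+1}$. A *law* is a scenario that depends only on $(i_t,a_t)$. We fix the initial state and put
$$V_T(\pi,\sigma)=E^{\pi,\sigma}\sum_{t=1}^T r(i_t,a_t),\qquad v_T(\pi)=[\underline v_T(\pi),\overline v_T(\pi)]=\Big[\inf_\sigma V_T(\pi,\sigma),\ \sup_\sigma V_T(\pi,\sigma)\Big].$$
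For a Markov policy, backward induction shows that this is the corresponding component of the interval vector in [14].

The best growth rates of the two end-points, denoted by $g_-\le g_+$, are identified in Section 2. We call $[Tg_-,Tg_+]$ the *ideal interval*.

**Definition** The *left loss* and the *right loss* of $\pi$ are
$$L_T(\pi)=Tg_--\underline v_T(\pi),\qquad U_T(\pi)=Tg_+-\overline v_T(\pi).$$
The *frontier* is
$$\Psi_T(K)=\inf\{U_T(\pi)\mid L_T(\pi)\le K\}.$$
The Hausdorff distance from $v_T(\pi)$ to the ideal interval is $\delta_T(\pi)=|L_T(\pi)|\vee|U_T(\pi)|$.

We write $D(p\|q)=\sum_jp_j\log(p_j/q_j)$. It is finite exactly when $p\ll q$, that is, when the support of $p$ lies in that of $q$. The norm $\|\cdot\|$ is the maximum norm. The letters $c,C$ denote positive constants that depend only on the model and may change from line to line.

Section 2 defines the exponent $\theta$. Section 3 bounds the losses of every policy from below, and Section 4 constructs matching policies. Section 5 contains the main theorems and the examples.

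## 2 Assumptions and preliminary lemmas

For a law $q$, let $q^f\in\mathcal Q(f)$ be its transition matrix under $f$. Let $S_q$ be the set of states $j$ such that, for some $f\in F$, $j$ is accessible from every state under $q^f$. We assume the following throughout.

**Assumption W** (weak communication) For every law $q$ and every $f\in F$, the set $S_q$ is accessible from every state under $q^f$.

This says that every law defines a weakly communicating decision process in the usual sense. It holds if each $Q\in\mathcal Q(f)$, $f\in F$, has a single recurrent class. In particular, it follows from the next condition, which is imposed in [14] and which we use only where stated.

**Assumption A** (irreducibility) Every $Q\in\mathcal Q(f)$, $f\in F$, is irreducible.

**Lemma 2.1** For each $(i,a)$, let a finite non-empty family of pairs $(Y_b,\rho_b)$ be given. Here $Y_b\subset\mathcal Q(i,a)$ is non-empty and compact, and $\rho_b:Y_b\to[-R,R]$ is continuous. Then the equation
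$$g+w_i=\max_a\max_b\min_{p\in Y_b}\{\rho_b(p)+pw\}\qquad(i\in S)$$
has a solution with $\|w\|\le CR$. The number $g$ is unique.

*Proof.* For $\beta<1$, let $u$ be the fixed point of the right-hand side with $pw$ replaced by $\beta pu$. For each $(i,a)$ select a maximizing $b$ and a minimizing $p$. This gives a law $q$ and rewards bounded by $R$, and $u$ is the optimal discounted value of the resulting ordinary decision process. In particular $(1-\beta)\|u\|\le R$.

Let $\tau$ be the number of steps needed to hit a set of states under some $f$, and suppose $E\tau<\infty$. The Bellman equation gives
$$u_i\ge E[u(\text{state hit})]-2RE\tau .$$
For an optimal $f$ it also gives $u_i\le E[u(\text{state hit})]+2RE\tau$.

Fix a law $q_0$. On a neighbourhood of $q_0$, its positive entries stay bounded away from zero. By Assumption W, one number $N$ therefore bounds, throughout this neighbourhood, both the mean time to hit $S_{q_0}$ under any $f$ and the mean time to hit any given $j\in S_{q_0}$ under a suitable $f$. If $q$ lies in the neighbourhood, then
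$$\Big|u_i-\max_{j\in S_{q_0}}u_j\Big|\le 2RN\qquad(i\in S).$$
The set of laws is compact, so $|u_i-u_j|\le CR$ for all $i,j,\beta$. Fix a state $j$ and let $\beta\uparrow1$. A limit point of $\big((1-\beta)u_j,\,(u_i-u_j)_i\big)$ is a solution.

The operator $\Phi$ on the right-hand side is monotone and commutes with adding constants. Hence $g=\lim_T(\Phi^T0)_i/T$, which proves uniqueness. ∎

For $s>0$, consider the following equations, where $p$ and $q$ range over $\mathcal Q(i,a)$:
$$g_-+h^-_i=\max_a\min_p\{r(i,a)+ph^-\},\tag{2.1}$$
$$g_++h^+_i=\max_a\max_q\{r(i,a)+qh^+\},\tag{2.2}$$
$$G(s)+w^s_i=\max_a\max_q\min_p\Big\{r(i,a)+\frac1sD(p\|q)+pw^s\Big\}.\tag{2.3}$$
Equation (2.1) is the left side equation of [14]. Unlike their right side equation, (2.2) does not restrict the actions.

Since $D$ is jointly convex, the minimum in (2.3) is convex in $q$. So $q$ may be confined to the finitely many vertices of $\mathcal Q(i,a)$, in (2.3) as in (2.2). For such $q$, the function $D(\cdot\|q)$ is bounded and continuous on $\{p\ll q\}$. Thus Lemma 2.1 solves all three equations, with $w^s$ bounded when $s$ is bounded away from $0$.

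Let $f_-$ attain the maxima in (2.1), and let $(f_+,Q^+)$ attain those in (2.2). For any vector $w$ put
$$\xi_w(i,a,p)=r(i,a)-g_-+pw-w_i,\qquad d(i,a,q)=g_++h^+_i-r(i,a)-qh^+ .$$
Then
$$\min_p\xi_{h^-}(i,a,p)\le0,\quad \xi_{h^-}(i,f_-(i),\cdot)\ge0,\quad d\ge0,\quad d(i,f_+(i),Q_i^+)=0.\tag{2.4}$$
If $\sigma$ chooses $q_t$ at time $t$, telescoping gives
$$V_T-Tg_-=E\sum_{t\le T}\xi_w(i_t,a_t,q_t)+O(\|w\|),\qquad Tg_+-V_T=E\sum_{t\le T}d(i_t,a_t,q_t)+O(1).\tag{2.5}$$
Hence $L_T,U_T\ge-C$ for every policy, while $L_T(f_-)\le C$ and $U_T(f_+)\le C$. So $g_-$ and $g_+$ are the best growth rates.

If $g_-=g_+$, then $\delta_T(f_-)$ is bounded and there is no trade-off; we then put $\theta=\infty$. From now on let $\Delta:=g_+-g_->0$.

**Lemma 2.2** The function $G$ is continuous and non-increasing, with $g_-\le G\le g_+$ and $G(0+)=g_+$. Moreover,
$$G(s)=\max_{f\in F,\ Q\in\mathcal Q(f)}\ \min_{P\in\mathcal Q(f),\ \mu P=\mu}\ \sum_i\mu_i\Big\{r(i,f(i))+\frac1sD(P_i\|Q_i)\Big\},\tag{2.6}$$
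where $\mu$ is a probability vector and $P_i\ll Q_i$ for all $i$.

*Proof.* The operator in (2.3) lies between those in (2.1) and (2.2), because $D\ge0$ and $p=q$ is allowed. It is non-increasing in $s$ and uniformly Lipschitz in $1/s$. These properties pass to $G$ through the formula $g=\lim_T(\Phi^T0)_i/T$.

Pinsker's inequality gives $D(p\|q)/s+(p-q)h^+\ge-s\|h^+\|^2/2$. Applying the operator to $h^+$ and iterating yields $G(s)\ge g_+-s\|h^+\|^2/2$.

For any $(f,Q)$, let the rows of $P$ be the minimizers in (2.3), and average (2.3) against an invariant $\mu$ of $P$. This proves "$\ge$" in (2.6). For the maximizing $(f,Q)$ in (2.3), averaging with an arbitrary $(P,\mu)$ proves "$\le$". ∎

**Definition** The *exponent* of the model is
$$\theta=\sup\{s>0\mid G(s)>g_-\}\in(0,\infty].$$

If $\theta<\infty$, then $G(\theta)=g_-$. By (2.6), $\theta$ measures how much evidence against a favourable matrix the controller can force nature to reveal for each unit of loss below $g_-$.

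**Lemma 2.3** There exist $f_0\in F$, $Q^0\in\mathcal Q(f_0)$, vectors $w,w'$ and $\gamma>0$ such that, for every $i$ and with $1/\infty=0$,
$$\xi_w(i,f_0(i),p)+\frac1\theta D(p\|Q^0_i)\ge0\quad\text{for all }p\in\mathcal Q(i,f_0(i))\text{ with }p\ll Q_i^0,\tag{2.7}$$
$$\xi_{w'}(i,f_0(i),Q^0_i)\ge\gamma.\tag{2.8}$$

*Proof.* Take $s_k\uparrow\theta$ with $s_k<\theta$. After passing to a subsequence, the maximizing actions and vertices in (2.3) form a fixed pair $(f_0,Q^0)$, and $w^{s_k}$ converges to some $w$. For $p$ as in (2.7),
$$\xi_{w^{s_k}}(i,f_0(i),p)+D(p\|Q_i^0)/s_k\ge G(s_k)-g_->0.$$
Letting $k\to\infty$ gives (2.7). Taking $k=1$ and $p=Q_i^0$ gives (2.8). ∎

## 3 Asymptotic bounds for $v_T(\pi)$

In this section $\theta<\infty$. Fix a policy $\pi$ and a scenario $\sigma=(q_t)$. Define a second scenario $\sigma'=(p_t)$ as follows: at each history, $p_t$ attains the minimum in (2.3) for $s=\theta$ and $(i,a,q)=(i_t,a_t,q_t)$. Since $G(\theta)=g_-$,
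$$\xi_{w^\theta}(i_t,a_t,p_t)\le-D_t/\theta,\qquad D_t:=D(p_t\|q_t).\tag{3.1}$$

Let $\mathbb P,E$ refer to $(\pi,\sigma)$, and let $\mathbb P',E'$ refer to $(\pi,\sigma')$. By the chain rule, $I_T:=E'\sum_{t\le T}D_t$ is the relative entropy of $\mathbb P'$ with respect to $\mathbb P$ on the first $T$ transitions. By (2.5) and (3.1),
$$I_T\le\theta\big(Tg_--V_T(\pi,\sigma')\big)+C\le\theta L_T(\pi)+C.\tag{3.2}$$

**Lemma 3.1** Let $R_T=\sum_{T/2<t\le T}d(i_t,a_t,q_t)$. Then
$$ER_T\ge cTe^{-I_T}-C/T\qquad(T\ge1).$$

*Proof.* Put $y=w^\theta-h^+$. By the definitions,
$$d(i,a,q)+\xi_{w^\theta}(i,a,p)=\Delta+py-y_i+(p-q)h^+.$$
Pinsker's inequality gives $|(p-q)h^+|\le\Delta/2+\|h^+\|^2D(p\|q)/\Delta$. Together with (3.1), this shows that along every history
$$R_T\ge\frac{\Delta T}4-C\sum_{t\le T}D_t+Z,\qquad Z=\sum_{T/2<t\le T}(p_ty-y_{i_t}).$$
Under $\mathbb P'$, $Z$ is a sum of bounded martingale differences plus a bounded term. So $E'Z^2\le CT$.

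Let $\mathcal E=\{R_T\ge\Delta T/8\}$. The Markov and Chebyshev inequalities give a constant $C_1$ with
$$\varepsilon:=\mathbb P'(\mathcal E^c)\le C_1(1+I_T)/T.$$

Suppose first that $2C_1(1+I_T)^2\le T$. Then $\varepsilon\le1/(2+2I_T)$. The data-processing inequality gives
$$I_T\ge(1-\varepsilon)\log\frac1{\mathbb P(\mathcal E)}-\log2 .$$
Therefore
$$\log\frac1{\mathbb P(\mathcal E)}\le(1+2\varepsilon)(I_T+\log2)\le I_T+2.$$
Since $R_T\ge0$, we obtain $ER_T\ge(\Delta T/8)e^{-I_T-2}$.

Otherwise $I_T>\sqrt{T/(2C_1)}-1$. Then $Te^{-I_T}\le C/T$, and the claim follows from $R_T\ge0$. ∎

A *budget* is a non-decreasing function $K:\{1,2,\dots\}\to[0,\infty)$.

**Theorem 3.1** Let $\theta<\infty$. For every policy $\pi$ and every $T$,
$$U_T(\pi)\ge cTe^{-\theta L_T(\pi)}-C.\tag{3.3}$$
If $K$ is a budget and $L_t(\pi)\le K(t)$ for all $t\le T$, then
$$U_T(\pi)\ge c\sum_{t\le T}e^{-\theta K(t)}-C.\tag{3.4}$$

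*Proof.* Since $\sigma$ was arbitrary and $d\ge0$, (3.3) follows from (2.5), (3.2) and Lemma 3.1. For (3.4), add the bounds for the disjoint blocks $R_{2^k}$ with $2^k\le T$:
$$Tg_+-V_T(\pi,\sigma)\ge c\sum_{2^k\le T}2^ke^{-\theta K(2^k)}-C.$$
By monotonicity of $K$, we have $2^ke^{-\theta K(2^k)}\ge\sum_{2^k\le t<2^{k+1}}e^{-\theta K(t)}$. ∎

## 4 Policies with one account

Our policies switch among three rules. The rule $f_+$ earns the best-case reward, $f_0$ gathers evidence, and $f_-$ protects the worst case. The switching is driven by a running total of scores.

Take $f_0,Q^0,w,w',\gamma$ from Lemma 2.3, and put $N_i=\{j\mid Q^0_{ij}=0\}$.

**Lemma 4.1** There are real-valued scores $z^m(i,j)$, $m\in\{+,0\}$, with the following properties. Here $p$ ranges over $\mathcal Q(i,f_m(i))$.

(a) There are vectors $\varphi^m$ and $\gamma_0>0$ such that
$$\sum_jQ^m_{ij}\big(z^m(i,j)+\varphi^m_j\big)\ge\varphi^m_i+\gamma_0 .$$

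(b) If $\theta<\infty$, then
$$\sum_jp_jz^m(i,j)\le\xi_w(i,f_m(i),p),\qquad\sum_jQ^0_{ij}e^{-\theta z^0(i,j)}\le1.$$

(c) If $\theta=\infty$, there are $\varepsilon,M>0$ such that
$$\sum_jp_jz^m(i,j)=\xi_w(i,f_m(i),p)-\varepsilon,\qquad \xi_w(i,f_0(i),p)+Mp(N_i)\ge0.$$

*Proof.* Let $\theta=\infty$. Put $\varepsilon=\min(\gamma,\Delta)/2$ and
$$z^m(i,j)=r(i,f_m(i))-g_-+w_j-w_i-\varepsilon.$$
Then (a) holds with $\varphi^+=h^+-w$ and $\varphi^0=w'-w$. The last inequality in (c) is affine in $p$, so it suffices to check the vertices. It holds by (2.7) at vertices with $p(N_i)=0$, and for large $M$ at the others.

Now let $\theta<\infty$. Define $z^+$ and $\varphi^+$ as above with $\varepsilon=0$. Let $P_i$ minimize the left side of (2.7), and let $m_i\ge0$ be the minimum. The vector $P_i$ has the same support as $Q^0_i$, since otherwise the derivative in the direction of $Q_i^0$ would be $-\infty$. Put
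$$z^0(i,j)=m_i+\frac1\theta\log\frac{Q^0_{ij}}{P_{ij}}\quad(j\notin N_i),\qquad z^0(i,j)=-M\quad(j\in N_i).$$
For $p\ll Q_i^0$, the first-order condition at $P_i$ reads
$$\xi_w(i,f_0(i),p)+\frac1\theta\sum_{j\notin N_i}p_j\log\frac{P_{ij}}{Q^0_{ij}}\ge m_i .$$
This is the first inequality in (b) for such $p$. For large $M$ it holds at the remaining vertices, and hence everywhere. The second sum in (b) equals $e^{-\theta m_i}\le1$.

It remains to prove (a) for $z^0$. The mean score under $Q_i^0$ is
$$\kappa_i=m_i+D(Q^0_i\|P_i)/\theta\ge0.$$
If $\kappa_i=0$, then $P_i=Q_i^0$ and $\xi_w(i,f_0(i),Q_i^0)=m_i=0$. Hence some $\eta>0$ satisfies $\kappa_i\ge\eta\,\xi_w(i,f_0(i),Q_i^0)$ for all $i$. By (2.8), (a) holds with $\varphi^0=\eta(w'-w)$ and $\gamma_0=\min(\eta\gamma,\Delta)$. ∎

Let $B$ bound the absolute values of all scores. By (a) and the martingale law of large numbers, the partial sums of $z^+$ along a $Q^+$-chain tend to $+\infty$ almost surely. Choose $b>0$ so that, from each state, they stay at or above $-b$ forever with probability at least $1/2$.

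An *account policy* keeps a number $X_t$ and a mode. It starts with $X_1=b$ in mode $+$.

- At an *active* step in mode $m$, it uses $f_m$ and sets $X_{t+1}=X_t+z^m(i_t,i_{t+1})$.
- Mode $+$ changes to mode $0$ as soon as $X<0$. Mode $0$ changes to mode $+$ as soon as $X\ge b$.
- In mode $0$ it may *pause*, by a rule based on the history. At a paused step it uses $f_-$ and leaves $X$ and the mode unchanged.

A *phase* is a maximal period spent in one mode, including pauses. Fix $Q^-\in\mathcal Q(f_-)$. Let $\sigma^\circ$ be the scenario that uses $Q^m$ at active steps in mode $m$, and $Q^-$ at paused steps.

**Lemma 4.2** For an account policy $\pi$ under $\sigma^\circ$, the expected number of $0$-phases is at most $1$, and
$$Tg_+-V_T(\pi,\sigma^\circ)\le C+C\,E[\text{number of paused steps up to }T].$$

*Proof.* Each $+$-phase starts with $X\ge b$. So it lasts forever with conditional probability at least $1/2$, which proves the first claim.

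By (a), $\gamma_0$ times the expected number of active $0$-steps up to $T$ is at most the expected sum, over those steps, of
$$X_{t+1}-X_t+\varphi^0_{i_{t+1}}-\varphi^0_{i_t}.$$
The increments of $X$ total at most $b+2B$ in each $0$-phase. Those of $\varphi^0$ total at most $2\|\varphi^0\|$ in each uninterrupted active stretch. The number of such stretches is at most the number of $0$-phases plus the number of pauses. Finally, $d$ is bounded and vanishes in mode $+$, so (2.5) gives the second claim. ∎

To estimate the left loss, take any scenario $(p_t)$. Put $\xi_t=\xi_w(i_t,a_t,p_t)$ at active steps, and $\xi_t=\xi_{h^-}(i_t,a_t,p_t)\ge0$ at paused steps. With $\psi=h^--w$, telescoping gives
$$V_T-Tg_-=E\sum_{t\le T}\xi_t-E\sum_{t\le T\text{ paused}}(\psi_{i_{t+1}}-\psi_{i_t})+O(1).\tag{4.1}$$
Each pause contributes at most $2\|\psi\|$ to the second sum. A completed pause contributes zero if it ends in the state where it began.

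**Theorem 4.1** If $\theta=\infty$, some deterministic policy $\pi$ satisfies $\delta_T(\pi)\le C$ for all $T$.

*Proof.* Use the account policy that pauses forever after the first active $0$-step with $i_{t+1}\in N_{i_t}$. Under $\sigma^\circ$ it almost surely never pauses. So $U_T\le C$ by Lemma 4.2.

For the left loss, choose $\eta>0$ with $B(e^{\eta B}-1)\le\varepsilon$, and put
$$H(x)=\int_{-\infty}^x\min(1,e^{\eta y})\,dy\ge0.$$
Since $\log H'$ is $\eta$-Lipschitz,
$$H(x+z)-H(x)\le H'(x)(z+\varepsilon)\qquad(|z|\le B).$$
By (c), the conditional mean increment of $H(X_t)$ at an active step is at most $H'(X_t)\xi_t$.

In mode $+$ we have $X_t\ge0$, so this bound equals $\xi_t$. In mode $0$ it is at most $\xi_t+Mp_t(N_{i_t})$, because this quantity is non-negative and $0<H'\le1$. At a paused step the increment is $0\le\xi_t$.

At most one active $0$-step enters $N_{i_t}$. Summing therefore gives $E\sum_{t\le T}\xi_t\ge-H(b)-M$. There is at most one pause, so (4.1) yields $L_T\le C$. ∎

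**Theorem 4.2** Let $\theta<\infty$. Let $K$ be a budget, and let $J(T)$ be the number of $t\in\{2,\dots,T\}$ with $K(t)>K(t-1)$. Some deterministic policy $\pi$ satisfies, for all $T$,
$$L_T(\pi)\le K(T)+CJ(T)+C,\tag{4.2}$$
$$U_T(\pi)\le Tg_+-V_T(\pi,\sigma^\circ)\le C\sum_{t\le T}e^{-\theta K(t)}+C.\tag{4.3}$$
Under Assumption A, the term $CJ(T)$ can be omitted.

*Proof.* Begin a pause at time $t$ if $X_t<-K(t)$. In general, resume at the first $t'$ with $X_{t'}\ge-K(t')$. Under Assumption A, resume instead at the first such $t'$ that also satisfies $i_{t'}=i_t$.

An active step at time $t$ requires $X_t\ge-K(t)$. So $X_{T+1}\ge-K(T)-B$ along every history. By (b), in every scenario,
$$E\sum_{t\le T}\xi_t\ge EX_{T+1}-b\ge-K(T)-B-b.$$
With the first rule, at most $J(T)+1$ pauses begin by time $T$. With the second, completed pauses contribute nothing to (4.1). This proves both versions of (4.2).

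Now consider $\sigma^\circ$. A $0$-phase starts with $X\ge-B$, and by (b) the process $e^{-\theta X}$ is a supermartingale during the phase. By the maximal inequality, the account falls below $-x$ in that phase with conditional probability at most $e^{\theta(B-x)}$. Let $Z_T$ count the times $t\le T$ with $X_t<-K(t)$. The expected number of $0$-phases is at most $1$, so
$$EZ_T\le e^{\theta B}\sum_{t\le T}e^{-\theta K(t)}.$$

With the first rule, $Z_T$ is the number of paused steps. With the second, each pause also includes a wait for a prescribed state. This wait has bounded conditional mean because $Q^-$ is irreducible, and at most $Z_T$ pauses begin by time $T$. In both cases Lemma 4.2 gives (4.3). ∎

## 5 The frontier and average-optimal policies

For a discount factor $\beta\in(0,1)$, define the losses, the frontier and the distance as in Section 1, using the reward $\sum_t\beta^{t-1}r(i_t,a_t)$ and putting $T=1/(1-\beta)$.

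**Theorem 5.1** Under Assumption W, the following hold both for the $T$-horizon reward and for the discounted reward.

(i) If $\theta=\infty$, one deterministic policy has $\delta_T(\pi)\le C$ for all $T$.

(ii) If $\theta<\infty$, then for all $T\ge1$ and $K\ge C$,
$$cTe^{-\theta K}-C\le\Psi_T(K)\le CTe^{-\theta K}+C.\tag{5.1}$$
The upper bound is achieved by a deterministic policy that depends on $K$ but not on $T$. Moreover, as $T\to\infty$,
$$\inf_\pi\delta_T(\pi)=\frac{\log T-\log\log T}{\theta}+O(1).\tag{5.2}$$

*Proof.* For a finite horizon, (i) is Theorem 4.1. The bounds (5.1) follow from (3.3) and from Theorem 4.2 with the constant budget $K-C$.

The discounted reward is the expected total reward up to an independent geometric time $\tau\ge1$ with mean $T$. Neither our policies nor $\sigma^\circ$ depend on the horizon. So the upper bounds follow by averaging over $\tau$.

For the lower bound, note that $\sigma'$ does not depend on the horizon either. If the discounted left loss is at most $K$, averaging the first inequality in (3.2) gives $EI_\tau\le\theta K+C$. Also $\Pr(\tau\le xT)\le x$ for $x>0$, so $E\log\tau\ge\log T-1$. By (2.5), Lemma 3.1 and Jensen's inequality, the discounted shortfall from $Tg_+$ under any $\sigma$ is at least
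$$cE[\tau e^{-I_\tau}]-C\ge c\exp(E\log\tau-EI_\tau)-C\ge cTe^{-\theta K}-C.$$

It remains to prove (5.2). Any value $\delta=\delta_T(\pi)$ satisfies $\delta+C\ge cTe^{-\theta\delta}$. If $\delta\le(\log T)/\theta$, this forces $e^{\theta\delta}\ge cT/\log T$ for large $T$, which gives the lower bound. Conversely, take $K=(\log T-\log\log T+M)/\theta$ in (5.1). The right loss is at most $Ce^{-M}\log T+C$. For a large fixed $M$, this is below $K$ for all large $T$. ∎

The policy used for (5.2) is tuned to $T$. We next ask one policy to serve all finite horizons.

**Theorem 5.2** Suppose that Assumption W holds and $\theta<\infty$.

(i) Every policy satisfies
$$\limsup_{T\to\infty}\Big(\delta_T(\pi)-\frac{\log T}\theta\Big)\ge-C.$$

(ii) Under Assumption A, some deterministic policy has $\delta_T(\pi)\le(\log T)/\theta+C$ for all $T$.

(iii) Under Assumption A, let $K$ be a budget. A policy with $L_T\le K(T)+O(1)$ and $U_T=O(1)$ exists if and only if
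$$\sum_{t\ge1}e^{-\theta K(t)}<\infty .$$

(iv) Without Assumption A, some deterministic policy has, for all $T$,
$$L_T\le\frac{\log T}\theta+C\sqrt{\log T}+C,\qquad U_T\le C .$$

*Proof.* (i) Suppose that $\delta_T(\pi)\le(\log T-M)/\theta$ for all large $T$. Apply (3.4) with $K(t)=K_0\vee\big((\log t-M)/\theta\big)$, where $K_0\ge0$ covers the initial horizons. This gives $U_T\ge ce^M\log T-O(1)$. Hence $ce^M\le1/\theta$.

(ii) Apply Theorem 4.2 with $K(t)=(\log t+M)/\theta$, choosing $M\ge0$ so that $Ce^{-M}\le1/\theta$ in (4.3).

(iii) Necessity is (3.4), applied to $K$ plus a constant. Sufficiency is Theorem 4.2.

(iv) Apply Theorem 4.2 with $K(t)=(k^2+k)/\theta$, where $k=\lceil\sqrt{\log t}\,\rceil$. Then $J(T)\le\lceil\sqrt{\log T}\,\rceil$ and $\sum_te^{-\theta K(t)}\le\sum_{k\ge0}e^{-k}$. ∎

In particular, under Assumption W some deterministic policy has $v_T(\pi)/T\to[g_-,g_+]$, so it is average-optimal among all policies. Example 2 will show that the order $\sqrt{\log T}$ in (iv) cannot be reduced in general.

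We now compare with [14]. Under Assumption A, a stationary policy $f$ has an average interval $[\underline v(f),\overline v(f)]$. Its end-points are the least and greatest stationary mean rewards over $\mathcal Q(f)$ ([14], Corollary 3.1). The policy of [14, Theorem 4.1] has the interval $[g_-,\overline v^*]$, where
$$\overline v^*=\max\{\overline v(f)\mid \underline v(f)=g_-\}.$$

**Proposition 5.1** Suppose that all $\underline q(j|i,a)>0$ and that $g_-<g_+$.

(i) $\theta=\infty$ if and only if $\overline v^*>g_-$.

(ii) If $\overline v^*<g_+$, every randomized Markov policy has $L_T+U_T\ge cT-C$.

*Proof.* (i) Suppose that $\underline v(f)=g_-$ and that $Q\in\mathcal Q(f)$ has stationary mean reward above $g_-$. Every pair $(P,\mu)$ in (2.6) has $\mu r(f)\ge g_-$, and its entropy term is positive unless $P=Q$. Hence $G(s)>g_-$ for all $s$.

Conversely, let $\theta=\infty$. All vectors have full support, so (2.7) gives $\underline v(f_0)\ge g_-$. Also (2.8) gives $\overline v(f_0)>g_-$.

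(ii) Put $\ell(i,a)=-\min_p\xi_{h^-}(i,a,p)\ge0$ and $\ell'(i,a)=\min_qd(i,a,q)\ge0$. No stationary policy has the interval $[g_-,g_+]$. So at some state $i_0$ we have $\ell+\ell'>0$ for every action.

In any scenario, $i_t=i_0$ with probability at least $\min\underline q$ for $t\ge2$. Apply (2.5) to the two minimizing laws, and let $\pi_t(a|i)$ be the action probabilities of the policy. We get
$$L_T+U_T\ge(\min\underline q)\sum_{t=2}^T\sum_a\pi_t(a|i_0)(\ell+\ell')(i_0,a)-C\ge cT-C.\qquad∎$$

Thus, for positive models with $g_-<g_+$, the logarithmic price occurs exactly when the optimal interval of [14] is a single point.

**Remark** Suppose that the right end-point is computed only over scenarios in given non-empty polytopes $\mathcal Q^\circ(i,a)\subset\mathcal Q(i,a)$. Restrict to these polytopes the variable $q$ in (2.2) and (2.3), the matrix $Q$ in (2.6), the scenario $\sigma$ in Section 3, and $Q^-$. The proofs of Theorems 5.1 and 5.2 then apply unchanged. For singletons, this determines the long-horizon trade-off between nominal and worst-case reward considered in [18], under Assumption W. In that case $\sigma'$ is a law, so the bounds hold whether the worst case is taken over laws or over all scenarios.

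**Example 1** Let $S=A=\{1,2\}$, $r(1,\cdot)=0$ and $r(2,\cdot)=1$. From either state, action 1 leads to state 2 with probability $1/2$, and action 2 does so with a probability in $[1/3,2/3]$.

The vector $(0,1)'$ solves (2.1)–(2.3), with $g_-=1/2$, $g_+=2/3$ and
$$G(s)=\frac12\vee\max_q\min_p\Big\{p+\frac1sD(p\|q)\Big\},\qquad p,q\in[\tfrac13,\tfrac23].$$
Here $D$ is the binary relative entropy. Convexity, with the tangent at $p=1/3$, gives
$$D(p\|\tfrac23)\ge(\tfrac12-p)\log4 .\tag{5.3}$$
Hence $G(s)>1/2$ for $s<\log4$. Choosing $p=1/3$ shows that $G(\log4)=1/2$. So $\theta=\log4$.

The policy of [14] has the average interval $[1/2,1/2]$, and every Markov policy stays at a distance of order $T$ from the ideal interval. Over all policies, the least distance is
$$\log_4T-\log_4\log T+O(1).$$
If the probability for action 1 is widened to $[1/2,1/2+\varepsilon]$ with $0<\varepsilon\le1/6$, then $\theta=\infty$ and the least distance is bounded.

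**Example 2** Add an initial state $0$ to Example 1, with $r(0,1)=1/2$ and $r(0,2)=0$. From every state, action 1 now leads to $0$, while action 2 leads to states 1 and 2 as before. Call a use of action 2 at state $0$ an *entry*.

Assumption W holds and Assumption A fails. Again $g_-=1/2$ and $g_+=2/3$. Taking $f\equiv2$ in (2.6) and using (5.3) gives $\theta\ge\log4$. We claim that every policy satisfies
$$\limsup_{T\to\infty}\frac{\delta_T(\pi)-\log_4T}{\sqrt{\log T}}\ge\frac1{20}.\tag{5.4}$$
With Theorems 4.1 and 5.2(iv), this shows that $\theta=\log4$ and that the order $\sqrt{\log T}$ is sharp.

Suppose instead that $\delta_T(\pi)\le\log_4T+\varepsilon\sqrt{\log T}$ for all large $T$, where $\varepsilon=1/20$. Let $n_T$ count the uses of action 2 up to time $T$, and let $M_T$ count the entries. Let $\Lambda_T$ be $\log2$ times the excess of arrivals at state 1 over arrivals at state 2 in the first $T$ transitions.

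Let $\mathbb P',E'$ refer to the constant choice $1/3$. Then
$$E'e^{-\Lambda_T}=1,\qquad E'\Lambda_T=\frac{\log 2}3E'n_T,\qquad L_{T+1}\ge\frac16E'n_T+\frac12E'M_T .$$
Hence, for large $T$,
$$E'\Lambda_T+(\log2)E'M_T\le\log T+2\varepsilon\sqrt{\log T}.\tag{5.5}$$

Let $\mathcal E=\{n_T\le T/2\}$. By Markov's inequality, $\mathbb P'(\mathcal E^c)=O(\log T/T)$. In every scenario, $\frac23T-V_T\ge\frac T{12}\mathbb P(\mathcal E)$. So some scenario has $\mathbb P(\mathcal E)=O(\log T/T)$.

For that scenario, let $\lambda=\log(d\mathbb P'/d\mathbb P)$ on the first $T$ transitions. When it chooses the probability $q$ after action 2, the corresponding factor of $e^{\lambda-\Lambda_T}$ has conditional $\mathbb P'$-mean $2/(9q(1-q))\le1$. Hence $E'e^{\lambda-\Lambda_T}\le1$. The Cauchy–Schwarz inequality, applied on $\mathcal E$ and on $\mathcal E^c$, gives
$$E'e^{-\Lambda_T/2}\le\mathbb P(\mathcal E)^{1/2}+\mathbb P'(\mathcal E^c)^{1/2}=O\big(\sqrt{\log T/T}\,\big).$$
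By Jensen's inequality, $E'(\log T-\Lambda_T)^+=O(\log\log T)$. With (5.5), we obtain for large $T$
$$E'|\Lambda_T-\log T|\le3\varepsilon\sqrt{\log T},\qquad E'M_T\le3\varepsilon\sqrt{\log T}.\tag{5.6}$$

Put $t_k=\lceil e^{k^2}\rceil$. By (5.6), with $\mathbb P'$-probability at least $1-6\varepsilon-o(1)$,
$$\Lambda_{t_k}<k^2+k<\Lambda_{t_{k+1}},$$
and then action 2 is used in $(t_k,t_{k+1}]$. With probability $1-o(1)$ we have $n_{t_k}\le t_k/2$, and then action 1 is used in $(t_{k-1},t_k]$. So for large $k$, an entry occurs in $(t_{k-1},t_{k+1}]$ with probability at least $1/2$.

Summing over every second $k$ gives $E'M_{t_k}\ge k/4-O(1)$. Since $3\varepsilon<1/4$, this contradicts (5.6) and proves (5.4).
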